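# A Short Proof of the Delay Margin for Leaderless Consensus of a Hierarchical Cyber-Physical System

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the consensus theorem of Chen, Li, Goudarzi and Xiang for pyramid-shaped cyber-physical systems. Their model has first-order physical nodes with positive weights, connected undirected groups, and one constant delay between each pair of adjacent layers. The coupling matrix of a layer annihilates the coupling matrices of all higher layers. Consequently, the characteristic matrix is a product with one factor per layer, and its determinant can be read off for any number of layers. The necessary and sufficient condition on the delays follows. When it holds, convergence is exponential. When it fails, the state has no limit for almost every initial value.

*Key words:* Hierarchy; Leaderless consensus; Interlayer delay; Delay margin

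## 1 Introduction

Large engineered networks are often coordinated in levels. In a power grid, for instance, generators report to local dispatch centers, which report in turn to regional ones. Aggregated measurements travel upward, corrections travel downward, and each transfer takes time. It is then natural to ask how much delay the network tolerates before agreement is lost.

For a single undirected network with a uniform delay, Olfati-Saber and Murray (2004) found the exact margin. It rests on a scalar stability criterion that goes back to Hayes (1950). Among hierarchical networks, Smith, Broucke and Francis (2005) studied layered cyclic pursuit. Tsubakino and Hara (2012) built low-rank interlayer connections from eigenvectors of the lower layer. Fujimori, Liu, Hara and Tsubakino (2011) computed the spectra of such interconnections for subsystems of different sizes and structures. The underlying principle, that a perturbation along an eigenvector leaves the other eigenvalues in place, appears in Brauer (1952).

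Chen, Li, Goudarzi and Xiang (2020) introduced the pyramid model considered here, and their main result (Theorem 6) determines its delay margin. To my knowledge, theirs is the only earlier proof. It lifts left and right eigenvectors from one layer to the next, applies this step along a recursively defined sequence of matrices, and counts eigenvalues to see that none is missing. The delay analysis is carried out for three layers, and the general case is stated as an extension.

The contributions of the present paper are the following.

1. The eigenvector lifting, the recursion and the completeness argument are replaced by a single identity between the layer coupling matrices,
$$I+g_1L_1+\cdots+g_ML_M=(I+g_1L_1)\cdots(I+g_ML_M).$$
Taking determinants gives all characteristic roots with their multiplicities.
2. Both directions of the consensus theorem are proved directly for any number of layers, including the boundary case of the delay condition.

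Section 2 describes the model and Section 3 the protocols. Section 4 factors the coupling matrix, and Section 5 treats the delays. Section 6 returns to the power-sharing example, and Section 7 concludes. The proofs are collected in Appendix A.

## 2 Mathematical formulation

### 2.1 Background

The Laplacian of an undirected graph is symmetric and positive semidefinite. Its kernel consists of the vectors that are constant on each connected component. The all-ones vector of any size is written $\mathbf 1$, and $j=\sqrt{-1}$.

Two further textbook facts are used.

**F1)** *Sylvester's identity* (Horn and Johnson, 2013, Section 1.3). If $U$ is $n\times m$ and $V$ is $m\times n$, then $\det(I_n+UV)=\det(I_m+VU)$.

**F2)** *Stability of linear delay equations* (Hale and Verduyn Lunel, 1993, Chapter 7). Let $F_1,\dots,F_M$ be real square matrices and let $h_1,\dots,h_M\ge0$. Suppose that $\det(sI+\sum_l e^{-h_ls}F_l)\neq0$ whenever $\operatorname{Re}s\ge0$. Then every solution of $\dot\xi(t)=-\sum_lF_l\,\xi(t-h_l)$ with a continuous initial function tends to zero exponentially.

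Fact F2 is the general link between characteristic roots and convergence, and the original proof relies on it as well.

### 2.2 Hierarchical structure

There are $M$ layers, and layer $l$ has $N_l$ nodes. Layer 1 is the physical layer. Put $N=N_1$ and $N_{M+1}=1$.

The nodes of layer $l$ are partitioned into $N_{l+1}$ groups. Each group carries a connected undirected graph, and no edge joins different groups. For $l<M$, node $p$ of layer $l+1$ is the superior of group $p$ of layer $l$. Messages between these two layers are delayed by $\tau_l\ge0$ in each direction.

The physical nodes have a vector of positive weights $a=a^{(1)}$. Positivity is needed because the protocols divide by the weights. The weight of a superior is the total weight of its group. Let $a^{(l)}$ be the weight vector of layer $l$, let $D_l$ be the Laplacian of that layer, and set
$$A_l=\operatorname{diag}(a^{(l)})^{-1}D_l .$$

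The matrix $A_l$ is similar to $\operatorname{diag}(a^{(l)})^{-1/2}D_l\operatorname{diag}(a^{(l)})^{-1/2}$, which is positive semidefinite with nullity $N_{l+1}$. Hence $A_l$ has exactly $N_l-N_{l+1}$ nonzero eigenvalues, all positive. Let $\Lambda_l$ be their list, with multiplicities, and let $\lambda^{(l)}_{\max}$ be the largest eigenvalue of $A_l$.

## 3 Protocols

For $l<M$, the *broadcasting matrix* $B_l\in\mathbb R^{N_l\times N_{l+1}}$ has the indicator vector of group $p$ as its $p$-th column. The *collecting matrix* $C_l\in\mathbb R^{N_{l+1}\times N_l}$ has a nonnegative $p$-th row that is supported on group $p$ and sums to one. These definitions give
$$C_lB_l=I,\qquad A_lB_l=0,\qquad C_l\mathbf 1=\mathbf 1,\qquad B_l^{T}a^{(l)}=a^{(l+1)}. \tag{1}$$

The control, collecting and broadcasting protocols of Chen et al. (2020) are
$$
\begin{aligned}
\dot x^{(1)}(t)&=-A_1x^{(1)}(t)+y^{(1)}(t),\\
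x^{(l+1)}(t)&=C_l\,x^{(l)}(t-\tau_l),\\
y^{(l)}(t)&=B_l\big[-A_{l+1}x^{(l+1)}(t-\tau_l)+y^{(l+1)}(t-\tau_l)\big],
\end{aligned}\tag{2}
$$
where $1\le l<M$ and $y^{(M)}=0$. Write $x=x^{(1)}$ and define
$$P_l=B_1\cdots B_{l-1},\qquad Q_l=C_{l-1}\cdots C_1,\qquad L_l=P_lA_lQ_l,\qquad h_l=2\sum_{i<l}\tau_i,$$
so that $P_1=Q_1=I$ and $h_1=0$.

Layer $l$ holds the value $x^{(l)}(t)=Q_lx(t-h_l/2)$. Its correction $-A_lx^{(l)}$ returns through $P_l$ after a further delay $h_l/2$. Thus (2) reduces to
$$\dot x(t)=-\sum_{l=1}^M L_l\,x(t-h_l),\qquad t\ge0, \tag{3}$$
with characteristic matrix
$$\Delta(s)=sI+\sum_{l=1}^Me^{-h_ls}L_l .$$

A solution is determined by its initial value $x(0)=x_0$ and a bounded, piecewise continuous history on $[-h_M,0)$. It is continuous for $t\ge0$ and satisfies (3) almost everywhere. The Laplace transform in Chen et al. (2020) corresponds to the zero history, that is, to initially empty channels.

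The system *reaches consensus* if, for every $x_0\in\mathbb R^N$,
$$\lim_{t\to\infty}x(t)=\frac{a^Tx_0}{a^T\mathbf 1}\,\mathbf 1. \tag{4}$$

## 4 Hierarchy model in product form

A correction coming from a higher layer is constant on every group of a lower layer, so the lower layer detects no disagreement in it. The following lemma expresses this observation algebraically.

**Lemma 1.** *For $k<l$ one has $L_kL_l=0$. Consequently, for all complex $s,z_1,\dots,z_M$,*
$$\det\Big(sI+\sum_{l=1}^M z_lL_l\Big)=s\prod_{l=1}^M\ \prod_{\lambda\in\Lambda_l}(s+z_l\lambda). \tag{5}$$

With all $z_l=1$, the lemma shows that the delay-free coupling matrix $\sum_lL_l$ has a simple zero eigenvalue, and that its other eigenvalues are the entries of $\Lambda_1,\dots,\Lambda_M$.

**Remark 1.** The relations $C_lB_l=I$ and $A_lB_l=0$ also underlie Lemma 1 of Chen et al. (2020), and (5) is their Corollary 1 with multiplicities included. The difference lies in the proof. It turns the sum into a product, by the cancellation familiar from multiplying elimination matrices in an LU factorization. No eigenvector is constructed, and eigenvalues shared by several layers need no separate care.

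## 5 The influence of interlayer delay

Setting $z_l=e^{-h_ls}$ in (5) leaves only scalar factors, to which a classical criterion applies.

**Lemma 2** (Hayes, 1950). *Let $\lambda>0$ and $h\ge0$. The function $s+\lambda e^{-hs}$ has no zero with $\operatorname{Re}s\ge0$ if and only if $\lambda h<\pi/2$.*

**Remark 2.** A proof is included for completeness, and its ideas are not new. The modulus bound and the curve used in it occur in the appendix of Chen et al. (2020). The curve is a branch boundary of the Lambert $W$ function (Corless et al., 1996).

The main result follows. It contains Theorem 6 of Chen et al. (2020), and hence also their delay-free and three-layer consensus theorems.

**Theorem 1.** *For the system of Sections 2 and 3,*
$$\det\Delta(s)=s\prod_{l=1}^M\ \prod_{\lambda\in\Lambda_l}\big(s+\lambda e^{-h_ls}\big). \tag{6}$$
*For any fixed history, the system reaches consensus if and only if*
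$$\sum_{i=1}^{l-1}\tau_i<\frac{\pi}{4\lambda^{(l)}_{\max}},\qquad l=2,\dots,M, \tag{7}$$
*where a layer with $\lambda^{(l)}_{\max}=0$ imposes no restriction. If (7) holds, the convergence in (4) is exponential. If (7) fails, the initial values for which $x(t)$ has a finite limit lie in a proper affine subspace of $\mathbb R^N$.*

## 6 Application to power sharing

In the example of Chen et al. (2020), $x_i$ is the ratio of the output of generator $i$ to its capacity $a_i$, and
$$a=(0.8,\ 0.7,\ 1.5,\ 1,\ 0.8,\ 1.2)^T\ \text{MW}.$$
The physical groups are $\{1,2,3\}$, $\{4\}$ and $\{5,6\}$, so $a^{(2)}=(3,1,2)^T$. The groups of the second layer are $\{1,2\}$ and $\{3\}$, so $a^{(3)}=(4,2)^T$.

Each cyber layer has a single edge. Therefore $\Lambda_2=\{\frac13+1\}=\{\frac43\}$ and $\Lambda_3=\{\frac14+\frac12\}=\{\frac34\}$, and (7) becomes
$$\tau_1<\frac{3\pi}{16},\qquad \tau_1+\tau_2<\frac{\pi}{3}.$$
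Under these conditions, an initial total output of 3.4 MW is shared at the common ratio $3.4/6\approx0.5667$. This agrees with the first simulation case of that paper. Its other three cases, which oscillate, lie on the boundary of this region.

## 7 Conclusions

The delay margin of the pyramid model has been derived from the relation $L_kL_l=0$ for $k<l$. This relation writes the characteristic matrix as a product over the layers. Each layer then contributes its own eigenvalues and its own round-trip delay, and a scalar criterion decides whether consensus is reached.

## Appendix A. Proofs of lemmas and theorems

***Proof of Lemma 1.***

By (1), $Q_lP_l=I$ for every $l$. For $k<l$ this gives $Q_kP_l=B_k\cdots B_{l-1}$. Since $A_kB_k=0$,
$$L_kL_l=P_k\,(A_kB_k)\,B_{k+1}\cdots B_{l-1}\,A_lQ_l=0 .$$
All cross terms therefore vanish when the following product is expanded, for any scalars $g_l$:
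$$(I+g_1L_1)(I+g_2L_2)\cdots(I+g_ML_M)=I+\sum_l g_lL_l. \tag{A.1}$$
By F1 and $Q_lP_l=I$,
$$\det(I+g_lP_lA_lQ_l)=\det(I+g_lA_l)=\prod_{\lambda\in\Lambda_l}(1+g_l\lambda).$$
For $s\ne0$, put $g_l=z_l/s$, take determinants in (A.1) and multiply by $s^N$. There are $\sum_l(N_l-N_{l+1})=N-1$ factors $1+g_l\lambda$, so (5) results. The case $s=0$ follows by continuity. ∎

***Proof of Lemma 2.***

Let $\lambda h<\pi/2$, and suppose that $s=\sigma+j\omega$ is a zero with $\sigma\ge0$. Then $|\omega|\le|s|=\lambda e^{-h\sigma}\le\lambda$, so $\cos h\omega>0$. Taking real parts gives $\sigma=-\lambda e^{-h\sigma}\cos h\omega<0$, a contradiction.

Let $\lambda h\ge\pi/2$. For $\theta\in[\pi/2,\pi)$, the point
$$z=-\theta\cot\theta+j\theta=-\frac{\theta}{\sin\theta}\,e^{-j\theta}$$
satisfies $\operatorname{Re}z\ge0$ and $-ze^{z}=\dfrac{\theta}{\sin\theta}e^{-\theta\cot\theta}$. This real continuous function equals $\pi/2$ at $\theta=\pi/2$ and tends to $+\infty$ as $\theta\to\pi$. It therefore takes the value $\lambda h$, and then $s=z/h$ is the required zero. ∎

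***Proof of Theorem 1.***

Equation (6) is (5) with $z_l=e^{-h_ls}$. Condition (7) says that $\lambda h_l<\pi/2$ for all $l$ and all $\lambda\in\Lambda_l$. By Lemma 2, it holds exactly when the double product in (6) has no zero with $\operatorname{Re}s\ge0$.

*Sufficiency.* By (1),
$$L_l\mathbf 1=P_lA_l\mathbf 1=0,\qquad a^TL_l=(a^{(l)})^TA_lQ_l=\mathbf 1^TD_lQ_l=0 .$$
So each $L_l$ vanishes on the first summand of $\mathbb R^N=\operatorname{span}\{\mathbf 1\}\oplus H$, where $H=\ker a^T$, and maps $H$ into itself. Equation (3) splits accordingly.

The component of $x(t)$ along $\mathbf 1$ is constant for $t\ge0$ and equals the right-hand side of (4). The component in $H$ solves (3) restricted to $H$, whose characteristic function is $\det\Delta(s)/s$, the double product in (6). Under (7), fact F2 shows that this component decays exponentially. Here F2 is applied from time $h_M$, when the initial function is continuous.

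*Necessity.* If (7) fails, the double product has a zero $s_0$ with $\operatorname{Re}s_0\ge0$. None of its factors vanishes at the origin, so $s_0\neq0$. Choose a complex row vector $w\ne0$ with $w\Delta(s_0)=0$.

Take the zero history first, and suppose that $x(t)\to c\in\mathbb R^N$. The Laplace transform $X$ of $x$ then exists for $\operatorname{Re}s>0$ and satisfies $\Delta(s)X(s)=x_0$. Writing $x=c+(x-c)$ gives, as $\varepsilon\downarrow0$,
$$\varepsilon\,\|X(s_0+\varepsilon)\|\le\frac{\varepsilon\|c\|}{|s_0|}+\varepsilon\int_0^\infty e^{-\varepsilon t}\|x(t)-c\|\,dt\ \longrightarrow\ 0 .$$
Since $w\Delta(s_0+\varepsilon)=O(\varepsilon)$, it follows that
$$wx_0=w\Delta(s_0+\varepsilon)X(s_0+\varepsilon)\longrightarrow0 .$$
Hence $x_0$ lies in the proper subspace $\{v\in\mathbb R^N:wv=0\}$.

For any other fixed history, the difference of two convergent solutions is a convergent solution with zero history. Their initial values therefore all lie in one translate of this subspace. In particular, (4) cannot hold for every $x_0$. ∎
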